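# Negative Association Can Improve the Minimax Rates of the Slope and the Variance Function in Semiparametric Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether negatively associated (NA) errors can make estimation faster than independent errors in the model

$$y_i=X_i^{\mathrm T}\beta+g(t_i)+\sigma_ie_i,\qquad \sigma_i^2=h(u_i),\quad 1\le i\le n.$$

Let $t_i=i/n$, let the $u_i$ be i.i.d. with a density bounded above and below, and let $X_i$ be a trend plus i.i.d. noise. Suppose that the errors have bounded sixteenth moments and cancel to order $\nu\in(\frac12,1]$, as Gaussian errors with spectral density $O(|\lambda|^{2\nu})$ do. Suppose that the trends and $h$ have Hölder orders $\alpha\ge\nu+\frac12$ and $s\ge\nu$, with $\alpha,s,\nu$ known. Then the minimax root mean square errors are of order $N^{-1/2}$ for $\beta$ and $N^{-s/(2s+1)}$ for $h/\int h$, where

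$$N=\min\Big\{n^{\frac{\nu(2s+1)}{s+\nu}},\ n^{\frac{4\alpha\nu+2\nu+1}{2\alpha+2\nu+1}}\Big\}\gg n .$$

For $\nu=s=1$ and $\alpha\ge\frac32$, the rate is $n^{-3/4}$ for $\beta$ and $n^{-1/2}$ for the whole Lipschitz function $h$.

**Keywords** Semiparametric regression model, Negatively associated random error, Variance function, Minimax rate

**2000 MR Subject Classification** 62G05, 62G20, 62C20

## 1 Introduction

We study the heteroscedastic semiparametric regression model

$$y_i=X_i^{\mathrm T}\beta+g(t_i)+\sigma(u_i)e_i,\qquad 1\le i\le n.\tag{1.1}$$

Here $(y_i,X_i,t_i,u_i)$ is observed, $\beta\in\mathbb R^d$ is unknown, and $g$ and $h=\sigma^2$ are unknown functions on $[0,1]$. The errors have mean zero and variance one. As in Speckman [1], the covariates satisfy

$$X_i=f(t_i)+\eta_i,\tag{1.2}$$

with an unknown trend $f=(f_1,\dots,f_d)^{\mathrm T}$ and i.i.d. centered vectors $\eta_i$.

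**Definition 1.1** (see [2]) A family of random variables is negatively associated (NA) if coordinatewise increasing functions of two disjoint finite subfamilies have nonpositive covariance whenever it exists.

For (1.1)–(1.2) with NA errors, Hu and Wu [3] give the strong rate $n^{-1/3}\log n$ for wavelet estimators of $\beta$, $g$ and $h$. Fixed covariates are treated by Baek and Liang [4] and Hu et al. [5]. These works extend conclusions known for independent errors. Under independence, the benchmark rates are $n^{-1/2}$ for $\beta$ (see [1]) and $n^{-s/(2s+1)}$ for a variance function of smoothness $s$ when the mean is smooth enough (Wang et al. [6], Shen et al. [7]).

NA errors can cancel one another, so one may ask whether they permit better rates. For a trend alone they do; see Beran and Feng [8] and Caron et al. [9] on antipersistent errors. For $\beta$ and $h$ the cancellation appears to be lost. The products $\eta_ie_i$ are uncorrelated, and the squares of Gaussian errors are nonnegatively correlated. Moreover, the variance in (1.1) follows a second sequence $u_i$, and an irregular factor $\sigma(u_i)$ destroys the cancellation.

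We use this last effect to estimate $h$. When the $u_i$ are i.i.d., the weighted errors $w(u_i)\sigma(u_i)e_i$ cancel only if $w$ is proportional to $1/\sigma$. This determines the shape $h_\circ=h/\int_0^1h$ more accurately than averaging squared residuals does. Let $\nu$ be the order of cancellation, $\alpha$ the smoothness of $g$ and $f$, and $s$ that of $h$. Put

$$\vartheta=\max\Big\{\frac{\nu}{s+\nu},\ \frac{2\nu+1}{2\alpha+2\nu+1}\Big\},\qquad N=n^{1+(2\nu-1)(1-\vartheta)}.\tag{1.3}$$

Under conditions (A$_1$)–(A$_5$) below, we show that the minimax rates for $\beta$ and $h_\circ$ are the classical ones with $n$ replaced by $N$. In particular, the smoothness of the variance function can determine the exponent in the rate for the slope.

Several ideas have antecedents. If $g=0$, $h$ is constant and $e_i$ is a first difference, summing (1.1) gives a cointegrating regression, whose superconsistency is classical (Stock [10]). Recovering unknown gains from a subspace constraint is the principle of blind calibration (Balzano and Nowak [11]). Kulik and Raimondo [12] treat the shape of a mean function separately from its level under random design and long memory. Our algorithm is a stochastic gradient method on growing spaces, as in Zhang and Simon [13]. To our knowledge, the rates given by (1.3) and their lower bounds are new.

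Section 2 defines the estimators and lists the conditions. Section 3 states the results, and Section 4 proves them.

## 2 Recursive Wavelet Estimators

Write $\|\cdot\|$ for the $L^2[0,1]$ norm and $|\cdot|$ for the Euclidean norm. The ball $C^a(M)$ consists of functions whose derivatives of orders $0,\dots,\lceil a\rceil-1$ are bounded by $M$, the last being Hölder of order $a-\lceil a\rceil+1$ with constant $M$. Fix $M\ge2$ and set

$$J=\lceil n^\vartheta\rceil,\qquad k=\lfloor n/(2J)\rfloor,\qquad K=\lfloor N^{1/(2s+1)}\rfloor,\qquad \ell=\lceil\alpha\rceil-1 .$$

Divide the first $2Jk$ indices into consecutive blocks $B_1',B_1,\dots,B_J',B_J$ of length $k$. If $i$ is the $r$th index of its block, put $\rho_i=r/(k+1)$ and $\omega_i=\rho_i(1-\rho_i)$. Let $P$ be the monic orthogonal polynomial of degree $\ell+1$ for these nodes and weights. Define the discrete wavelet $\psi_i\propto\omega_iP(\rho_i)$, normalized by $\sum\psi_i^2=1$ on each block. It annihilates polynomials of degree at most $\ell$. Since the zeros of $P$ lie in $[0,1]$, its entries are $O(k^{-1/2})$, and its increments, including those to zero at both ends, are $O(k^{-3/2})$.

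Let $\Phi_m(u,u')$ be the kernel of the orthogonal projection $P_m$ onto piecewise polynomials of degree less than $\lceil s\rceil$ on $m$ equal cells. For dyadic $m$ these are the multiwavelet spaces of [14]. We have $\|\Phi_m(\cdot,u)\|^2=O(m)$ uniformly in $u$, and $\|v-P_mv\|=O(m^{-s})$ uniformly on $C^s$ balls.

We first estimate

$$w_*=\varsigma/\sigma,\qquad \varsigma=\Big(\int_0^1\sigma^{-1}\Big)^{-1}.$$

Choose $M'=M'(M,s)$ so that the closed convex set

$$\mathcal W=\Big\{w\in C^s(M'):\ w\ge1/M',\ \int_0^1w=1\Big\}$$

contains $w_*$ whenever $h\in C^s(M)$ and $h\ge1/M$. Let $\gamma_j=\gamma/j$ and $K_j=\min\{K,\lfloor\kappa j\rfloor\}$. The constants $\gamma\ge1$, $\kappa>0$ and $j_0\ge1/\kappa$ are chosen in the proof of Theorem 3.1. Start from $w_{j_0}=1$ and $\beta_{j_0}=0$, and perform the following steps for $j_0\le j\le J$.

First, fit a polynomial $\widetilde g_j$ of degree at most $\ell$ to $y_i-X_i^{\mathrm T}\beta_j$, $i\in B_j'$, by least squares with weights $\omega_iw_j(u_i)$.

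Next, for $i\in B_j$ put $r_i=y_i-X_i^{\mathrm T}\beta_j-\widetilde g_j(t_i)$, and compute

$$T_j=\sum_{i\in B_j}\psi_iw_j(u_i)r_i,\qquad Z_j=\sum_{i\in B_j}\psi_ir_i\Phi_{K_j}(\cdot,u_i),\qquad U_j=\sum_{i\in B_j}\psi_iX_i.\tag{2.1}$$

Finally, using nearest-point projections in $L^2$ and $\mathbb R^d$, set

$$w_{j+1}=\mathrm{Proj}_{\mathcal W}(w_j-\gamma_jT_jZ_j),\qquad \beta_{j+1}=\mathrm{Proj}_{\{|\cdot|\le M\}}(\beta_j+\gamma_jT_jU_j).\tag{2.2}$$

Let $\widehat\varsigma^{\,2}$ be the average of $w_j(u_i)^2r_i^2$ over $i\in B_j$, $J/2<j\le J$. Our estimators are

$$\widehat\beta=\beta_J,\qquad \widehat h_\circ=\frac{w_J^{-2}}{\int_0^1w_J^{-2}},\qquad \widehat h=\min\{\widehat\varsigma^{\,2}w_J^{-2},M\}.\tag{2.3}$$

We use five conditions.

(A$_1$) $|\beta|\le M$; $g,f_1,\dots,f_d\in C^\alpha(M)$; $h\in C^s(M)$ and $h\ge1/M$.

(A$_2$) $t_i=i/n$. The $u_i$ are i.i.d. on $[0,1]$ with density $1/M\le q\le M$. The $\eta_i$ are i.i.d. and centered, with covariance $V\succeq I/M$ and $E|\eta_1|^4\le M$. The sequences $\{u_i\}$, $\{\eta_i\}$ and $\{e_i\}$ are independent.

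(A$_3$) The $e_i$ are NA, with $Ee_i=0$, $Ee_i^2=1$ and $Ee_i^{16}\le M$.

(A$_4$) The errors cancel to order $\nu$: for all $a\in\mathbb R^n$, with $a_0=a_{n+1}=0$ and $\nabla a=(a_i-a_{i-1})_{i=1}^{n+1}$,

$$\Big(E\Big|\sum_{i=1}^na_ie_i\Big|^4\Big)^{1/4}\le M|a|^{1-\nu}|\nabla a|^{\nu}.$$

(A$_5$) $\frac12<\nu\le1$, $s\ge\nu$ and $\alpha\ge\nu+\frac12$. The last two inequalities say that $\vartheta\le\frac12$.

## 3 Statements of the Results

For a stationary NA sequence with unit variance, the covariances $\Sigma_m=Ee_0e_m$, $m\ge1$, are nonpositive. Since partial sums have nonnegative variance, $2\sum_{m\ge1}|\Sigma_m|\le1$. Its spectral density is therefore

$$S(\lambda)=1+2\sum_{m\ge1}\Sigma_m\cos m\lambda=S(0)+2\sum_{m\ge1}|\Sigma_m|(1-\cos m\lambda),\qquad 0\le S\le2.\tag{3.1}$$

All statements below are for sufficiently large $n$, and infima are over all estimators.

**Theorem 3.1** *Under* (A$_1$)–(A$_5$), *the estimators* (2.3) *satisfy*

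$$E|\widehat\beta-\beta|^2\le CN^{-1},\qquad E\|\widehat h_\circ-h_\circ\|^2\le CN^{-\frac{2s}{2s+1}},\qquad E\|\widehat h-h\|^2\le C\big(N^{-\frac{2s}{2s+1}}+n^{-1}\big).$$

*The constants $\gamma,\kappa,j_0,C$ depend only on $\alpha,s,\nu,d,M$.*

**Theorem 3.2** *Assume* (A$_2$) *and* (A$_5$), *with $q=1$ and $f=0$. Let $\{e_i\}$ be any stationary Gaussian NA sequence with mean zero, variance one and $S(\lambda)\ge c_0|\lambda|^{2\nu}$ on $[-\pi,\pi]$, where $c_0>0$. Even if its law is known, there is $c>0$ such that*

$$\inf\sup E|\widetilde\beta-\beta|^2\ge cN^{-1},\qquad \inf\sup E\|\widetilde h-h_\circ\|^2\ge cN^{-\frac{2s}{2s+1}},$$

$$\inf\sup E\|\widetilde h-h\|^2\ge c\big(N^{-\frac{2s}{2s+1}}+n^{-1}\big),$$

*where the suprema are over $(\beta,g,h)$ satisfying* (A$_1$).

**Theorem 3.3** (I) *Under* (A$_5$) *and for $M$ large enough, the three rates in Theorem* 3.1 *are minimax over the class* (A$_1$)–(A$_4$).

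(II) *Let $s\ge1$ and $\alpha\ge\frac32$. For the design of Theorem* 3.2, *its lower bounds with $\nu=1$ hold for every standardized stationary Gaussian NA sequence such that $\gcd\{m\ge1:\Sigma_m\ne0\}=1$.*

Thus $\nu=1$ gives the largest gain available from these Gaussian errors. The next result shows that the gain depends both on strong cancellation and, for $h$, on the second design sequence.

**Theorem 3.4** *Take $f=0$, $s\ge\frac12$, standardized stationary Gaussian NA errors, and suprema as in Theorem* 3.2.

(I) *If* (A$_2$) *holds with $q=1$ and $\int_{-\pi}^{\pi}S^{-1}<\infty$, the minimax squared risks for $\beta$ and $h_\circ$ are at least $cn^{-1}$ and $cn^{-2s/(2s+1)}$.*

(II) *If instead $u_i=t_i=i/n$ and $S(\lambda)\asymp|\lambda|^{2\nu}$ with $\frac12<\nu\le1$, the minimax squared risk for $h_\circ$ is at least $cn^{-2s/(2s+1)}$.*

**Remark 3.1** Every sequence satisfying (A$_3$) cancels to order $0$, with a suitable constant, by Lemma 4.1 below. No stationary NA sequence cancels to an order above $1$, because (3.1) gives $S(\lambda)\ge c\lambda^2$ near zero. Order $1$ is attained by $e_i=(\zeta_i-\zeta_{i-1})/\sqrt2$ for any standardized i.i.d. $\zeta_i$ with enough moments. This sequence is NA, being a sum of independent NA vectors.

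**Remark 3.2** Since $|\nabla a|\le2|a|$, cancellation to order $\nu$ implies cancellation to every smaller order. Theorem 3.1, applied with $\min\{\nu,s,\alpha-\frac12\}$ in place of $\nu$, therefore gives a polynomial improvement on the classical rates whenever $\nu>\frac12$, $s>\frac12$ and $\alpha>1$. We do not determine the exact rates outside (A$_5$).

**Remark 3.3** Theorem 3.1 requires neither stationarity nor knowledge of $q$, $V$ or the error covariances. The tuning does use $\alpha,s,\nu,M$. In contrast with [3], the $u_i$ are sampled at random, the loss is quadratic, and $g$ is treated only as a nuisance.

## 4 Proofs of Theorems

The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. Put $\epsilon=k^{-\nu}$ and $\delta^2=K/N$. From (1.3) and (A$_5$),

$$K\le n^\vartheta\le\sqrt n,\quad J\le Ck,\quad kJ^{-2\alpha}\le C\epsilon^2\le C/J,\quad N\asymp J/\epsilon^2,\quad \delta\asymp K^{-s}.\tag{4.1}$$

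The first three lemmas serve the upper bound, and the other three serve the lower bounds.

**Lemma 4.1** (see [15]) *For centered NA variables $\zeta_i$ and $p\ge2$,*

$$E\Big|\sum\zeta_i\Big|^p\le C_p\Big\{\Big(\sum E\zeta_i^2\Big)^{p/2}+\sum E|\zeta_i|^p\Big\}.$$

Let $\mathcal E$ be the event that $\sum\psi_i^2e_i^2\ge\frac12$ and $\sum e_i^2\le2k$ on each of the $2J$ blocks. Both $\{(e_i^+)^2\}$ and $\{(e_i^-)^2\}$ are NA. Lemma 4.1 with $p=8$ therefore gives

$$P(\mathcal E^c)\le CJk^{-4}\le C/N.\tag{4.2}$$

Let $E_j$ denote expectation given all the errors and the $(u_i,\eta_i)$ preceding $B_j'$. At step $j$ write

$$v=w_j-w_*,\qquad b=\beta-\beta_j,\qquad D=\|v\|^2+|b|^2,\qquad \mu=\int v\sigma q .$$

These quantities are fixed under $E_j$, and $D$ and $\sup|v|$ are bounded. We have $w_j\sigma=\varsigma+v\sigma$. With $G=g+f^{\mathrm T}b$,

$$r_i=\sigma(u_i)e_i+\eta_i^{\mathrm T}b+\Delta_i,\qquad \Delta_i=G(t_i)-\widetilde g_j(t_i).$$

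Set $\Delta=\max_{i\in B_j}|\Delta_i|$, $\xi=\sum_{B_j}\psi_ie_i$, and

$$\Xi=\epsilon+|\xi|+\sum_{m=0}^{\ell}k^{-1/2}\Big|\sum_{i\in B_j'}\omega_i\rho_i^me_i\Big|,\qquad \Gamma=\Xi^2+\Xi^4 .$$

Condition (A$_4$) yields

$$E\Xi^4\le C\epsilon^4,\qquad E\Gamma\le C\epsilon^2.\tag{4.3}$$

In the next two lemmas, (A$_1$)–(A$_5$) hold and the constants do not depend on $\gamma,\kappa,j_0$.

**Lemma 4.2** *We have $|\sum_{B_j}\psi_i\Delta_i|\le C\epsilon$. On $\mathcal E$,*

$$E_j(\Delta^2+\Delta^4)\le Ck^{-1}(D+\Gamma).$$

**Proof** On $B_j'\cup B_j$, a Taylor polynomial $p$ of degree $\ell$ satisfies $|G-p|\le CJ^{-\alpha}\le Ck^{-1/2}\epsilon$. Since $\psi$ annihilates $p-\widetilde g_j$, the first assertion follows.

In the basis $1,\rho,\dots,\rho^\ell$, the normal matrix of the fit, divided by $k$, is at least $cI$, because $w_j\ge1/M'$. Hence $\Delta\le Ck^{-1/2}\epsilon+C\sum_m|F_m|$, where

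$$F_m=k^{-1}\sum_{B_j'}\omega_i\rho_i^mw_j(u_i)\{\sigma(u_i)e_i+\eta_i^{\mathrm T}b\}.$$

The conditional mean of $F_m$ is $(\varsigma+\mu)k^{-1}\sum\omega_i\rho_i^me_i=O(k^{-1/2}\Xi)$. Its centered part is the sum of the conditionally independent variables

$$Y_i=k^{-1}\omega_i\rho_i^m\{((v\sigma)(u_i)-\mu)e_i+w_j(u_i)\eta_i^{\mathrm T}b\}.$$

They satisfy $E_jY_i^2\le Ck^{-2}D(1+e_i^2)$ and $E_jY_i^4\le Ck^{-4}D(1+e_i^2)^2$. On $\mathcal E$, their sum thus has second moment at most $CD/k$ and fourth moment at most $CD/k^2$. This proves the lemma.

**Lemma 4.3** *On $\mathcal E$,*

$$E_j\{T_j^2(K_j^{-1}\|Z_j\|^2+|U_j|^2)\}\le C(D+\Gamma),\tag{4.4}$$

$$E_j\{T_jb^{\mathrm T}U_j\}\ge c|b|^2-C\Gamma/J,\tag{4.5}$$

$$E_j\{T_j\langle v,Z_j\rangle\}\ge c\|v\|^2-C\{K_j^{-2s}+|b|^2+\Xi^4+(D+\Gamma)/J\}.\tag{4.6}$$

**Proof** Drop the index $j$ from $T,Z,U,w$. Let $E'$ condition also on the design in $B_j'$, so that the $\Delta_i$ are fixed. Denote $E'$-means by bars, and put $\bar w=\int wq$. Then

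$$\bar T=(\varsigma+\mu)\xi+\bar w\sum\psi_i\Delta_i,\qquad \bar Z=\xi P_{K_j}(\sigma q)+\Big(\sum\psi_i\Delta_i\Big)P_{K_j}q,\qquad \bar U=\sum\psi_if(t_i).$$

Lemma 4.2 and Taylor's formula give $|\bar T|+\|\bar Z\|\le C\Xi$ and $|\bar U|\le C\epsilon\le CJ^{-1/2}$.

The centered summands $(T^{(i)},Z^{(i)})$ of $(T,Z)$ are independent under $E'$, and

$$T^{(i)}=\psi_i\{((v\sigma)(u_i)-\mu)e_i+w(u_i)\eta_i^{\mathrm T}b+(w(u_i)-\bar w)\Delta_i\},$$

$$\|Z^{(i)}\|^2\le CK_j\psi_i^2(1+e_i^2+|\eta_i|^2+\Delta^2).$$

On $\mathcal E$ we have $\sum\psi_i^2(1+e_i^2)\le C$, and hence $\sum\psi_i^4(1+e_i^2)^2\le C$. It follows that $E'(T-\bar T)^2\le C(D+\Delta^2)$ and $E'\|Z-\bar Z\|^2\le CK_j(1+\Delta^2)$. Expanding the product and using independence,

$$\begin{aligned}E'\{(T-\bar T)^2\|Z-\bar Z\|^2\}&\le3E'(T-\bar T)^2\,E'\|Z-\bar Z\|^2+\sum_iE'\{(T^{(i)})^2\|Z^{(i)}\|^2\}\\&\le CK_j(D+\Delta^2)(1+\Delta^2).\end{aligned}$$

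Since $D$ is bounded, we obtain

$$E'\{T^2\|Z\|^2\}\le CK_j(\Xi^2+D+\Delta^2)(1+\Xi^2+\Delta^2)\le CK_j(D+\Gamma+\Delta^2+\Delta^4).$$

The same calculation applies to $U$, whose centered summands are $\psi_i\eta_i$, without the factor $K_j$. Lemma 4.2 now gives (4.4).

Next, $E'(TU)=\bar T\bar U+\bar wVb$ and $|\bar T\bar U|\le C\Xi J^{-1/2}$. Young's inequality gives (4.5).

For (4.6), put $\varphi=P_{K_j}v$, so that $\langle v,Z\rangle=\sum\psi_i\varphi(u_i)r_i$. With covariances taken under $q$,

$$\begin{aligned}E'\{T\langle v,Z\rangle\}={}&\bar T\langle v,\bar Z\rangle+b^{\mathrm T}Vb\int w\varphi q+\mathrm{Cov}(v\sigma,\varphi\sigma)\sum\psi_i^2e_i^2\\&+\sum\psi_i^2\big[e_i\Delta_i\{\mathrm{Cov}(v\sigma,\varphi)+\mathrm{Cov}(w,\varphi\sigma)\}+\Delta_i^2\mathrm{Cov}(w,\varphi)\big].\end{aligned}$$

All terms except the third are bounded in absolute value by $C\|v\|(\Xi^2+|b|^2+\Delta+\Delta^2)$. Also,

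$$\mathrm{Cov}(v\sigma,\varphi\sigma)\ge\mathrm{Var}(v\sigma)-C\|v\|K_j^{-s},\qquad \mathrm{Var}(v\sigma)\ge c\min_{a\in\mathbb R}\|v-aw_*\|^2.$$

Because $\int v=0$ and $\int w_*=1$, we have $|a|\le\|v-aw_*\|$. Thus $\|v\|\le(1+\|w_*\|)\|v-aw_*\|$, and $\mathrm{Var}(v\sigma)\ge c\|v\|^2$. Young's inequality, Lemma 4.2 and $J\le Ck$ complete the proof.

**Lemma 4.4** (van Trees inequality, see [16]) *Let $\Theta_m=a_m\zeta_m$, where $a_m>0$ and the $\zeta_m$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Given $\Theta$, let the data be nondegenerate Gaussian, with mean and covariance smooth in $\Theta$ and Fisher information $\mathcal I(\Theta)$. For a fixed direction $\dot\Theta\ne0$, put*

$$\mathcal J(\dot\Theta)=E\{\dot\Theta^{\mathrm T}\mathcal I(\Theta)\dot\Theta\}+\pi^2\sum_m\dot\Theta_m^2/a_m^2 .$$

*Then every estimator of a linear form $l^{\mathrm T}\Theta$ has Bayes squared risk at least $(l^{\mathrm T}\dot\Theta)^2/\mathcal J(\dot\Theta)$.*

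For a matrix $H\succeq0$, write $|z|_H^2=z^{\mathrm T}Hz$. In the next two lemmas, $B_1,\dots,B_J$ is any partition of $\{1,\dots,n\}$ into intervals of length $k$ or $k+1$, and $Q$ is the projection that subtracts block means.

**Lemma 4.5** *Let $\Sigma$ be the $n\times n$ covariance matrix associated with a spectral density $S\ge c_0|\lambda|^{2\nu}$, where $\frac12<\nu\le1$. Then*

(I) $|(\Sigma^{-1})_{ij}|\le Cn^{2\nu-1}$;

(II) $\mathrm{tr}(Q\Sigma^{-1}Q)\le Cnk^{2\nu-1}$;

(III) $|Qz|_{\Sigma^{-1}}^2\le Ck^{2\nu}|z|^2$ *for all* $z$.

**Proof** Extend $z\in\mathbb R^n$ in any way to a finitely supported sequence on $\mathbb Z$, with Fourier transform $\widehat z$. Since $|z|^2_{\Sigma^{-1}}=\sup_a(a^{\mathrm T}z)^2/|a|_\Sigma^2$, the Cauchy–Schwarz inequality gives

$$|z|_{\Sigma^{-1}}^2\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|\widehat z|^2}{S}.\tag{4.7}$$

For a difference of two unit vectors at distance $m$, the right side is at most $C\int|1-\mathrm e^{\mathrm im\lambda}|^2|\lambda|^{-2\nu}\mathrm d\lambda\le Cm^{2\nu-1}$. Extending a unit vector by the value $-1$ at $n+1$ proves (I) on the diagonal, and hence everywhere. Each column of $Q$ is an average of such differences with $m\le k$, which proves (II).

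The partial sums of $Qz$ vanish at the block ends and have Euclidean norm at most $Ck|z|$. Therefore $\int|\widehat{Qz}|^2\lambda^{-2}\le Ck^2|z|^2$. Hölder's inequality and (4.7) give (III).

Fix a smooth function $\phi$ supported in $(0,1)$ such that $\phi(1-x)=-\phi(x)$, $|\phi|\le1$, and $|\phi|=1$ on a set of measure exactly $\frac12$. Put $\phi_m(u)=\phi(Ku-m+1)$ for $1\le m\le K$.

**Lemma 4.6** *Let the $u_i$ be i.i.d. uniform. Let $e'$ be an independent centered Gaussian vector with covariance at most $2I$ and variances in $[\frac12,1]$. Define the $J\times K$ matrix*

$$H_{lm}=|B_l|^{-1/2}\sum_{i\in B_l}\phi_m(u_i)e_i'.$$

*There are absolute constants $c_2,c_3>0$ such that $P(HH^{\mathrm T}\succeq c_3I)\ge\frac23$ whenever $J\le c_2K$, $K\le k$ and $k$ is large.*

**Proof** All constants here are absolute, and we may assume $J\le K$. The standard inequalities named below can be found in [17, 18]. Put $\varrho_{lm}^2=|B_l|^{-1}\sum_{B_l}\phi_m(u_i)^2e_i'^2$. We first show that, with probability tending to one,

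$$\min_l\sum_m\varrho_{lm}\ge c\sqrt K.\tag{4.8}$$

Apply Gaussian concentration to $\sum_{B_l}\min(|e_i'|,1)$. Outside an event of probability $J\mathrm e^{-ck}$, every block has at least $ck$ indices with $|e_i'|\ge c$. Fix such an $e'$, and let $n_{lm}$ count those indices in $B_l$ for which $|\phi_m(u_i)|=1$.

With $a=k/K\ge1$, the variable $n_{lm}$ is binomial with mean in $[ca,a]$. The Paley–Zygmund inequality shows that $F_l=\sum_m\min(n_{lm},a)$ has mean at least $ck$. Changing one $u_i$ changes $F_l$ by at most one. By the bounded differences inequality, all $F_l\ge ck$ outside an event of probability $J\mathrm e^{-ck}$. Since $\varrho_{lm}\ge c\min(n_{lm},a)/\sqrt{ka}$, (4.8) follows.

Now let $E^*$ condition on $e'$ and all $|\phi_m(u_i)|$. The remaining signs are independent and symmetric, and the columns $H_m$ are independent. For $|z|=1$, Khintchine's inequality and concavity of the square root give

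$$E^*\sum_m|z^{\mathrm T}H_m|\ge c\sum_m\Big(\sum_lz_l^2\varrho_{lm}^2\Big)^{1/2}\ge c\min_l\sum_m\varrho_{lm}.$$

By symmetrization and contraction,

$$E\sup_{|z|\le1}\sum_m\big(E^*|z^{\mathrm T}H_m|-|z^{\mathrm T}H_m|\big)\le2\Big(\sum_{l,m}E\varrho_{lm}^2\Big)^{1/2}\le2\sqrt J.$$

By Markov's inequality and (4.8), with probability at least $\frac34-o(1)$ every unit vector $z$ satisfies

$$\sqrt K\,|H^{\mathrm T}z|\ge\sum_m|z^{\mathrm T}H_m|\ge c\sqrt K-8\sqrt J.$$

Taking $c_2$ small proves the lemma.

**Proof of Theorem 3.1** Put $x_j=E(\|w_j-w_*\|^21_{\mathcal E})$ and $z_j=E(|\beta_j-\beta|^21_{\mathcal E})$. The projections in (2.2) do not increase the distances to $w_*$ and $\beta$. Expand the squares and use Lemma 4.3, (4.3), $\epsilon^2\le C/J$ and $1/J\le\gamma_j$. This gives

$$x_{j+1}\le(1-c_1\gamma_j)x_j+C_1\gamma_j(K_j^{-2s}+z_j)+C_1\gamma_j^2K_j(x_j+z_j+\epsilon^2),\tag{4.9}$$

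$$z_{j+1}\le(1-c_1\gamma_j)z_j+C_1\gamma_j^2(x_j+z_j+\epsilon^2),\tag{4.10}$$

with $c_1\le1\le C_1$ independent of the tuning constants. Set $L_j=x_j+2C_1z_j/c_1$ and $C_2=C_1+2C_1^2/c_1$. Then

$$L_{j+1}\le(1-c_1\gamma_j/2)L_j+C_1\gamma_jK_j^{-2s}+C_2\gamma_j^2K_j(L_j+\epsilon^2).$$

Choose

$$\gamma=4(2s+2)/c_1,\qquad \kappa=c_1/(4C_2\gamma),\qquad j_0=\lceil1/\kappa\rceil,$$

so that $C_2\gamma_jK_j\le c_1/4$. By (4.1) and $2s\ge1$, both $K_j^{-2s}$ and $\gamma_jK_j\epsilon^2$ are at most $C\delta^2(J/j)^{2s}$. Hence

$$L_{j+1}\le\Big(1-\frac{2s+2}{j}\Big)L_j+C\delta^2J^{2s}j^{-2s-1}.$$

We use the following induction, which rests on $(1+1/j)^{-p}\ge1-p/j$. If $a_{j+1}\le(1-\frac{p+1}j)a_j+Fj^{-p-1}$ for $j\ge j_0\ge p+1$, and $a_{j_0}\le Fj_0^{-p}$, then $a_j\le Fj^{-p}$. Since $\delta^2J^{2s}\ge c$, it applies with $p=2s$ and yields

$$L_j\le C\delta^2(J/j)^{2s}.\tag{4.11}$$

Insert (4.11) into (4.10) and use $\delta^2\le C\epsilon^2$. The same induction with $p=2s+1$ and $F=C\epsilon^2J^{2s}$ gives $z_J\le C\epsilon^2/J\le C/N$.

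All losses are bounded, so $\mathcal E^c$ contributes at most $C/N$ by (4.2). The map $w\mapsto w^{-2}/\int w^{-2}$ is Lipschitz on $\mathcal W$ in $L^2$. This proves the first two bounds.

For the third, let $\mathrm{av}$ denote the average defining $\widehat\varsigma^{\,2}$. We have

$$w_j(u_i)r_i-\varsigma e_i=(v\sigma)(u_i)e_i+w_j(u_i)(\eta_i^{\mathrm T}b+\Delta_i).$$

By (4.11) and Lemma 4.2, $E\{1_{\mathcal E}\,\mathrm{av}(w_j(u_i)r_i-\varsigma e_i)^2\}\le C\delta^2$. Lemma 4.1 gives $E(\mathrm{av}\,e_i^2-1)^2\le C/n$. The triangle inequality now yields $E\{1_{\mathcal E}(\widehat\varsigma-\varsigma)^2\}\le C(\delta^2+n^{-1})$. Finally, $\|\widehat h-h\|\le C(|\widehat\varsigma-\varsigma|+\|w_J-w_*\|)$, which completes the proof.

**Proof of Theorem 3.2** Set all but the first coordinate of $\beta$ to zero. Write $\beta$ for that coordinate and $X\in\mathbb R^n$ for its covariate column. Keep $N,K,\delta$, but now take $J=\lfloor c_*n^\vartheta\rfloor$ and $k=\lfloor n/J\rfloor$, where $c_*=\min\{c_2/2,1/4\}$. Use a partition as in Lemmas 4.5 and 4.6. With $R=N/n$,

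$$K\le\sqrt n\le k,\qquad R\asymp k^{2\nu-1},\qquad n^{2\nu-1}\le R^2.\tag{4.12}$$

*Step 1. The prior.* Let $p_1,\dots,p_J$ be rescaled smooth bumps of width comparable to $1/J$ with disjoint supports. Choose $p_l$ so that $p_l(t_i)$ has mean one on $B_l$ and vanishes for $i\notin B_l$. Take

$$\sigma=1+\sum_{m=1}^K\theta_m\phi_m,\qquad g=\sum_{l=1}^J\chi_lp_l.$$

Give $\Theta=(\beta,\theta,\chi)$ the prior of Lemma 4.4, with amplitudes $N^{-1/2}$, $cK^{-s}$ and $cJ^{-\alpha}$. For small $c$, (A$_1$) holds surely.

By the symmetry of $\phi$, $\langle h,\phi_m\rangle=2\theta_m\|\phi_m\|^2$ and $\|h-h_\circ\|\le C\delta^2$. Given an estimator $\widetilde h$, put $\widetilde\theta_m=\langle\widetilde h,\phi_m\rangle/(2\|\phi_m\|^2)$. Bessel's inequality gives $\|\widetilde h-h\|^2\ge c|\widetilde\theta-\theta|^2/K$. For the terms involving $N$, it therefore suffices to prove the Bayes bounds

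$$E(\widetilde\beta-\beta)^2\ge c/N,\qquad E|\widetilde\theta-\theta|^2\ge cK^2/N.\tag{4.13}$$

*Step 2. Revealing most of the noise.* Put $\Omega=\Sigma^{-1}+RI$. Write $e=e'+e''$ with independent Gaussian parts of covariances $\Sigma-\Omega^{-1}$ and $\Omega^{-1}$. Since $\Omega^{-1}\preceq I/R$, the vector $e'$ satisfies the hypotheses of Lemma 4.6. Reveal $e'$, which can only reduce the Bayes risk, and condition on $\mathcal O=(u,X,e')$. The direction in Lemma 4.4 may then depend on $\mathcal O$.

Let $D_\theta=\mathrm{diag}(\sigma(u_i))$. Conditionally, the response has mean $X\beta+g+D_\theta e'$ and covariance $D_\theta\Omega^{-1}D_\theta$. For a direction $\dot\Theta$, put

$$A_m=(\phi_m(u_i)e_i')_{i\le n},\qquad z=X\dot\beta+\sum_m\dot\theta_mA_m+\sum_l\dot\chi_lp_l,\qquad \Lambda=\mathrm{diag}\Big(\sum_m\dot\theta_m\frac{\phi_m(u_i)}{\sigma(u_i)}\Big).$$

The Fisher information in this direction is

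$$|D_\theta^{-1}z|_\Omega^2+\mathrm{tr}\Lambda^2+\mathrm{tr}(\Lambda\Omega\Lambda\Omega^{-1}).\tag{4.14}$$

Let $\mathcal G$ be the event that each of the $K$ cells contains at most $2n/K$ of the $u_i$. Its probability tends to one. On $\mathcal G$, Lemma 4.5(I) and (4.12) bound the two traces by

$$(2+Cn^{2\nu-1}/R)\,\mathrm{tr}\Lambda^2\le CR\frac nK|\dot\theta|^2=C\frac NK|\dot\theta|^2.$$

For the first term, write $D_\theta^{-1}z=z-\sum_m\theta_mz^{(m)}+z'$, where $z_i^{(m)}=\phi_m(u_i)z_i$ and $|z'|\le C\delta^2|z|$. The $\theta_m$ are independent and centered, and each $z^{(m)}$ has at most $2n/K$ nonzero entries. Lemma 4.5(I) therefore gives

$$E_\theta\Big|\sum_m\theta_mz^{(m)}\Big|_{\Sigma^{-1}}^2\le C\delta^2n^{2\nu-1}\frac nK|z|^2\le CR|z|^2,\qquad |z'|^2_{\Sigma^{-1}}\le Cn^{2\nu}\delta^4|z|^2\le C|z|^2 .$$

Adding the prior information, we conclude that on $\mathcal G$,

$$\mathcal J(\dot\Theta)\le C\Big(|z|_\Omega^2+N\dot\beta^2+\frac NK|\dot\theta|^2+J^{2\alpha}|\dot\chi|^2\Big).\tag{4.15}$$

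The vectors $X$ and $A_m$ have centered, uncorrelated coordinates, with variances at most $C$ and $C/K$ respectively. Lemma 4.5(II) gives $\mathrm{tr}(Q\Omega Q)\le CN$, so

$$E|QX|_\Omega^2\le CN,\qquad E|QA_m|_\Omega^2\le CN/K.\tag{4.16}$$

We now choose directions for which $z=Qz$. To remove the conditioning, we use $E(1_{\mathcal A}/F)\ge P(\mathcal A)^2/E(1_{\mathcal A}F)$ for $F>0$.

*Step 3. The case $\vartheta=(2\nu+1)/(2\alpha+2\nu+1)$.* Here $J^{2\alpha}\le Ck^{2\nu+1}$. Let $(\dot\beta,\dot\theta)$ be a coordinate vector and $x$ the corresponding column. Put $\tau=1$ if $x=X$, and $\tau=1/K$ if $x=A_m$. Let $-\dot\chi_l$ be the mean of $x$ on $B_l$. Then $z=Qz$ and $E|\dot\chi|^2\le C\tau J/k$. By Lemma 4.5(III),

$$\Big|Q\sum_l\dot\chi_lp_l\Big|_\Omega^2+J^{2\alpha}|\dot\chi|^2\le Ck^{2\nu+1}|\dot\chi|^2 .$$

Since $Jk^{2\nu}\asymp N$, (4.15) and (4.16) give $E(1_{\mathcal G}\mathcal J)\le C\tau N$. The Bayes risk is thus at least $c/N$ for $\beta$ and at least $cK/N$ for each $\theta_m$. This proves (4.13).

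*Step 4. The case $\vartheta=\nu/(s+\nu)$.* Here $K=\lfloor n^\vartheta\rfloor$, so $J\le\min\{c_2,\frac12\}K$. Take $\dot\chi=0$, and let $H$ be the matrix of Lemma 4.6.

For $\theta$, take $\dot\beta=0$ and let $\dot\theta$ run through an orthonormal basis of $\ker H$, which has at least $K/2$ elements. Each of these directions has $z=Qz$. On $\mathcal G$, their informations $\mathcal J_r$ satisfy

$$\sum_r\mathcal J_r\le C\Big(\sum_m|QA_m|_\Omega^2+N\Big),$$

and the right side has mean at most $CN$. Apply Lemma 4.4 to each coordinate in this basis. It gives

$$E(|\widetilde\theta-\theta|^2\mid\mathcal O)\ge\sum_r\mathcal J_r^{-1}\ge\frac{K^2}{4\sum_r\mathcal J_r},$$

and the second bound in (4.13) follows.

For $\beta$, work on $\mathcal G'=\mathcal G\cap\{HH^{\mathrm T}\succeq c_3I\}$. This event depends only on $(u,e')$ and has probability at least $\frac12$. Take

$$\dot\beta=1,\qquad \dot\theta=-H^{\mathrm T}(HH^{\mathrm T})^{-1}\bar X,\qquad \bar X_l=|B_l|^{-1/2}\sum_{i\in B_l}X_i .$$

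Then $z=QX+\sum_m\dot\theta_mQA_m$. Since $X$ is independent of $(u,e')$, we have $E(\dot\theta\dot\theta^{\mathrm T}\mid u,e')\preceq CI$ on $\mathcal G'$. Consequently,

$$E(1_{\mathcal G'}\mathcal J)\le C\Big(E|QX|_\Omega^2+\sum_mE|QA_m|_\Omega^2+N\Big)\le CN.$$

This proves the first bound in (4.13).

Finally, take $\beta=0$, $g=0$ and constant $\sigma\in[0.9,1.1]$. In the original experiment, the information for $\sigma$ is $2n/\sigma^2$. Lemma 4.4 gives the remaining lower bound $c/n$ for $h$.

**Proof of Theorem 3.3** For (I), take the standardized Gaussian sequence with $S(\lambda)\propto(1-\cos\lambda)^\nu$. For $0<\nu\le1$, all nonconstant Taylor coefficients of $(1-x)^\nu$ are nonpositive. Every power of $\cos\lambda$ has nonnegative Fourier coefficients. Hence $\Sigma_m\le0$ for $m\ge1$, and a Gaussian sequence with nonpositive correlations is NA (see [2]). Hölder's inequality in the frequency domain gives

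$$a^{\mathrm T}\Sigma a\le C|a|^{2-2\nu}|\nabla a|^{2\nu}.\tag{4.17}$$

Thus (A$_3$) and (A$_4$) hold for large $M$. Theorem 3.2, with standard Gaussian $\eta_i$, matches Theorem 3.1.

For (II), choose finitely many lags with $\Sigma_m\ne0$ and greatest common divisor one. Their contribution to (3.1) vanishes in $[-\pi,\pi]$ only at zero, and there exactly to second order. Hence $S(\lambda)\ge c_0\lambda^2$, and Theorem 3.2 applies with $\nu=1$.

**Proof of Theorem 3.4** For $h_\circ$, take $\beta=0$, $g=0$ and the preceding prior on $\sigma$, now with $K=\lfloor n^{1/(2s+1)}\rfloor$. No noise is revealed. The prior information for $\theta_m$ is $O(K^{2s})=O(n/K)$. The Fisher information is

$$|a|^2+\mathrm{tr}(\Lambda\Sigma^{-1}\Lambda\Sigma),\qquad a_i=\phi_m(u_i)/\sigma(u_i),\quad\Lambda=\mathrm{diag}(a).$$

By Lemma 4.4 and Step 1 above, it suffices to bound its mean by $Cn/K$.

In case (I), (4.7) gives $(\Sigma^{-1})_{ii}\le C$. Since $\Sigma\preceq2I$, the trace is at most $C|a|^2$, whose mean is $O(n/K)$. In the submodel $g=0$, $h=1$, the information for the first coordinate of $\beta$ is $E|X|^2_{\Sigma^{-1}}\le Cn$. This proves (I).

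In case (II), $|a|^2\le Cn/K$ and $|\nabla a|^2\le CK/n$. The identity $\sum_j(\Sigma^{-1})_{ij}\Sigma_{ij}=1$ gives

$$\mathrm{tr}(\Lambda\Sigma^{-1}\Lambda\Sigma)=|a|^2-\frac12\sum_{i,j}(a_i-a_j)^2(\Sigma^{-1})_{ij}\Sigma_{ij}.$$

The matrix $\Sigma$ has nonpositive off-diagonal entries and nonnegative row sums, so $\frac12\sum_{i,j}(a_i-a_j)^2|\Sigma_{ij}|\le a^{\mathrm T}\Sigma a$. Inequality (4.17) holds because $S\le C|\lambda|^{2\nu}$. Together with Lemma 4.5(I), it bounds the trace by

$$Cn/K+Cn^{2\nu-1}(n/K)^{1-2\nu}=C(n/K+K^{2\nu-1})\le Cn/K,$$

since $K^2\le n$. This proves (II).

## References

[1] Speckman, P., Kernel smoothing in partial linear models, *J. R. Statist. Soc. B*, **50**, 1988, 413–436.

[2] Joag-Dev, K. and Proschan, F., Negative association of random variables with applications, *Ann. Statist.*, **11**, 1983, 286–295.

[3] Hu, H. C. and Wu, L., Convergence rates of wavelet estimators in semiparametric regression models under NA samples, *Chin. Ann. Math. Ser. B*, 2012, 609–624. DOI: 10.1007/s11401-012-0718-z

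[4] Baek, J. and Liang, H., Asymptotics of estimators in semi-parametric model under NA samples, *J. Statist. Plann. Inference*, **136**, 2006, 3362–3382.

[5] Hu, X., Zhong, J., Ren, J., Shi, B. and Yu, K., Asymptotic properties of wavelet estimators in heteroscedastic semiparametric model based on negatively associated innovations, *J. Inequal. Appl.*, **2019**, Article 314.

[6] Wang, L., Brown, L. D., Cai, T. T. and Levine, M., Effect of mean on variance function estimation in nonparametric regression, *Ann. Statist.*, **36**, 2008, 646–664.

[7] Shen, Y., Gao, C., Witten, D. and Han, F., Optimal estimation of variance in nonparametric regression with random design, *Ann. Statist.*, **48**, 2020, 3589–3618.

[8] Beran, J. and Feng, Y., Local polynomial fitting with long-memory, short-memory and antipersistent errors, *Ann. Inst. Statist. Math.*, **54**, 2002, 291–311.

[9] Caron, E., Dedecker, J. and Michel, B., Gaussian linear model selection in a dependent context, arXiv:2005.01058.

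[10] Stock, J. H., Asymptotic properties of least squares estimators of cointegrating vectors, *Econometrica*, **55**, 1987, 1035–1056.

[11] Balzano, L. and Nowak, R., Blind calibration of sensor networks, *Proc. IPSN*, 2007, 79–88.

[12] Kulik, R. and Raimondo, M., Wavelet regression in random design with heteroscedastic dependent errors, *Ann. Statist.*, **37**, 2009, 3396–3430.

[13] Zhang, T. and Simon, N., A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids, *Ann. Statist.*, **50**, 2022, 2848–2871.

[14] Alpert, B. K., A class of bases in $L^2$ for the sparse representation of integral operators, *SIAM J. Math. Anal.*, **24**, 1993, 246–262.

[15] Shao, Q. M., A comparison theorem on moment inequalities between negatively associated and independent random variables, *J. Theoret. Probab.*, **13**, 2000, 343–356.

[16] Gill, R. D. and Levit, B. Y., Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli*, **1**, 1995, 59–79.

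[17] Ledoux, M. and Talagrand, M., Probability in Banach Spaces, Springer-Verlag, Berlin, 1991.

[18] Boucheron, S., Lugosi, G. and Massart, P., Concentration Inequalities, Oxford University Press, Oxford, 2013.
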